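\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{exmp}[thm]{Example}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\MSB}{\mathcal{M}_{SB}}

\begin{document}
\title{Error Correcting Delivery for Coded Caching When the Caches Are Also Corrupted}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In coded caching, a server with $N$ files answers the requests of $K$ users by one broadcast that relies on what they stored earlier. Karat, Thomas and Rajan found the optimal linear delivery for symmetric batch prefetching when up to $\delta$ broadcast symbols are corrupted and the caches are intact. We allow, in addition, up to $\gamma$ unknown errors in each cache. Let each subfile have $s$ symbols and be stored by $r$ users, $1\le r<K$. Over sufficiently large fields we prove three results. For $2\gamma\le rs$, we find the optimal average and peak rates, both among linear schemes and among all schemes. For every $\gamma$ and $N\ge K$, we find the optimal linear peak rate. For $N\ge2$, $\gamma\ge1$ and suitably divisible files that are long compared with $\gamma$, we find the average and peak rates optimized over all uncoded prefetching schemes and all delivery schemes. The average rate for large $\gamma$ remains open in general.
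\end{abstract}

\section{INTRODUCTION}

Coded caching \cite{MaN} uses storage at the users to shorten a later broadcast. The caches are filled in a prefetching phase, before the requests are known. In the delivery phase the server sends combinations of file segments, and each user cancels the unwanted segments with the help of its cache. When prefetching is uncoded and nothing is corrupted, the optimal rate is known \cite{WTP,YMA}. It is attained by symmetric batch prefetching with the delivery scheme of Yu, Maddah-Ali and Avestimehr (YMA).

Karat, Thomas and Rajan \cite{KTR} let up to $\delta$ transmissions be wrong. They proved that, for symmetric batch prefetching, the YMA scheme followed by a shortest linear error correcting code is an optimal linear scheme. Their argument was later carried to other placements \cite{KTR3,KDTR,KR,PR}. The journal version \cite{KTR2} also admits errors in the caches. As far as we know, its closed forms concern intact caches, it gives lower bounds for corrupted ones, and the optimal rate with both kinds of error has not been determined.

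A wrong cached symbol spoils the transmissions from which it is cancelled, and different users may have different wrong symbols. Sending $2\gamma$ parity checks for each cache corrects $\gamma$ errors per user at a cost of $2\gamma K$ symbols. We study how far this cost can be shared. The contributions are as follows; for $\gamma\ge1$, all of them assume a sufficiently large field.
\begin{itemize}
\item For symmetric batch prefetching with $2\gamma\le rs$, we find the optimal length for every demand, among linear schemes and among all schemes (Theorem~\ref{thm:avg}). Here a subfile has $s$ symbols and is cached $r$ times, $1\le r<K$. The linear case with $\gamma=0$ and $s=1$ is the main theorem of \cite{KTR} for these $r$.
\item For the same prefetching, every $\gamma$ and $N\ge K$, we find the optimal linear peak rate. We also find the optimal linear average rate for every $\gamma$ when $r\in\{1,K-2,K-1\}$ or $N\le2$ (Theorem~\ref{thm:peak}).
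\item For $N,K\ge2$, $\gamma\ge1$ and long, suitably divisible files, we optimize over all uncoded prefetching schemes and all delivery schemes. With caches holding $M$ files, $0<M<N$, the optimal average and peak rates are obtained by adding
\[
2\gamma\min\{n,\,K-\lfloor KM/N\rfloor+1\}+2\delta
\]
symbols to the YMA broadcast when $n$ distinct files are requested (Theorem~\ref{thm:all}).
\end{itemize}

We write $[K]=\{1,\dots,K\}$, $(x)_+=\max\{x,0\}$, and $\mathrm{wt}$ for Hamming weight. A binomial coefficient $\binom ab$ is zero unless $0\le b\le a$. The least length of a code over $\Fq$ with $q^k$ words and distance at least $d$ is $\overline N_q[k,d]$, and the least length of a linear one is $N_q[k,d]$. For $k\ge1$ both are at least $k+d-1$ by the Singleton bound. Reed--Solomon codes give equality when $q\ge k+d-1$.

\section{Preliminaries and Background}
This section recalls the earlier ideas on which the proofs are built.

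\subsection{Index Coding with Errors}
Once the prefetching and the demand are fixed, delivery is an index coding problem. Dau, Skachek and Chee \cite{DSC} bounded the length of an error correcting index code from below by generalized independent sets, and from above by concatenation. Kim and No \cite{KN} extended this framework to erroneous side information. Lemmas~\ref{lem:ind} and~\ref{lem:set} below use this method and enlarge the independent set of \cite{KTR}. They may overlap with the lower bounds of \cite{KTR2}, and we claim no novelty for them.

\subsection{Symmetric Batch Prefetching and YMA Delivery}
The library is $X=(X_1,\dots,X_N)$ with $X_j\in\Fq^F$. User $k\in[K]$ stores at most $MF$ of its symbols, denoted by $Z_kX$. A demand is a vector $\dd\in[N]^K$, and $n=N_e(\dd)$ is its number of distinct entries.

Until Section~\ref{sec:all}, $r=KM/N$ is an integer with $1\le r\le K-1$, and $F=s\binom Kr$. Symmetric batch prefetching $\MSB$ splits $X_j$ into subfiles $X_{j,T}\in\Fq^s$, one for each $r$-subset $T$ of $[K]$, and gives $X_{j,T}$ to the users in $T$. In \cite{KTR} a subfile counts as one symbol, so that $s=1$.

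For each $(r+1)$-subset $S$ of $[K]$ put
\[
Y_S=\sum_{u\in S}(-1)^{|\{v\in S:\,v<u\}|}\,X_{d_u,S\setminus\{u\}},
\]
and let $Y=(Y_S)_S$. We use two facts, due to \cite{YMA} in characteristic two and to \cite{WSJTC} over general fields.
\begin{itemize}
\item[(Y1)] The map $X\mapsto Y$ has rank at most
$\kappa_0(n)=s\big[\binom K{r+1}-\binom{K-n}{r+1}\big]=s\sum_{i=1}^n\binom{K-i}r$.
\item[(Y2)] On the subspace $Y=0$, the file $X_{d_k}$ is a linear function of $Z_kX$.
\end{itemize}
For (Y1) it suffices to take $s=1$. View $X_j$ as an element of $\bigwedge^r\Fq^K$, and let $\omega_j\in\Fq^K$ be the indicator vector of the users requesting file $j$. Then $Y=\sum_j\omega_j\wedge X_j$. Extend the $n$ nonzero vectors $\omega_j$ to a basis. The $\binom{K-n}{r+1}$ basis products that avoid them do not occur in $Y$. For (Y2), note that if $k\notin T$, then user $k$ caches every term of $Y_{T\cup\{k\}}$ other than $X_{d_k,T}$.

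\subsection{Parity Checks Shared between Caches}
Ghosh, Krishnan and Natarajan \cite{GKN} showed that caches holding an outdated copy of a single file can share parity checks. With $s=1$ and at most $\gamma$ changed subfiles, their scheme sends $2\gamma(K-r)+1$ symbols. It assigns a subspace to each user and chooses the encoder columns in intersections of these subspaces. Lemma~\ref{lem:checks} develops this idea. Our problem differs in that a user must obtain a whole file and need not repair its cache. The cost therefore depends on the demand, and lower bounds for cache repair do not apply directly.

\section{SYSTEM MODEL}
Fix an uncoded prefetching $\mathcal M$ and a demand $\dd$. The server sends $f(X)\in\Fq^\ell$. User $k$ observes $f(X)$ with at most $\delta$ symbols changed and $Z_kX$ with at most $\gamma$ symbols changed. The errors are arbitrary, unknown to the server and the users, and may differ between users. We call $f$ a \emph{$(\gamma,\delta)$-scheme} if every user $k$ can always recover $X_{d_k}$.

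Let $\ell^*(\dd)$ be the least length of such a scheme. With $\dd$ uniform on $[N]^K$, the average and peak rates are
\[
R^*(\mathcal M,\gamma,\delta)=\frac{\mathbb E_\dd[\ell^*(\dd)]}F,\qquad
R^*_{\text{worst}}(\mathcal M,\gamma,\delta)=\frac{\max_\dd\ell^*(\dd)}F .
\]
We write $R^{\text{lin}}$ and $R^{\text{lin}}_{\text{worst}}$ when $f$ is required to be $\Fq$-linear.

Put $e=2\gamma$. Call a library $X$ \emph{critical} if $X_{d_k}\ne0$ and $\mathrm{wt}(Z_kX)\le e$ for some $k$. Two libraries can produce the same observation at user $k$ exactly when their caches are within distance $e$ and their broadcasts are within distance $2\delta$. This gives the criterion of \cite{KN}: $f$ is a $(\gamma,\delta)$-scheme if and only if
\begin{equation}\label{eq:crit}
\mathrm{wt}\big(f(X)-f(X')\big)\ge2\delta+1\quad\text{whenever $X-X'$ is critical.}
\end{equation}

The rates for $\MSB$ will be expressed through
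\begin{equation}\label{eq:kappa}
\kappa_\gamma(n)=\kappa_0(n)+\sum_{i=1}^n\min\{2\gamma,D_i\},\qquad
D_i=s(n-i+1)\binom{K-i}{r-1}.
\end{equation}
The $D_i$ are nonincreasing in $i$, and $\kappa_\gamma(n)$ is nondecreasing in $n$. Pascal's rule gives
\[
s(n-i+1)\binom{K-i+1}r-s(n-i)\binom{K-i}r=s\binom{K-i}r+D_i .
\]
Summing over $i\in[n]$ yields $nF=\kappa_0(n)+\sum_iD_i$, and hence
\begin{equation}\label{eq:kappa2}
\kappa_\gamma(n)=nF-\sum_{i=1}^n(D_i-e)_+ .
\end{equation}
Since $a\binom{a-1}{r-1}=r\binom ar$, we also have
\begin{equation}\label{eq:kappaK}
\kappa_\gamma(K)=s\binom K{r+1}+\sum_{a=r}^K\min\Big\{e,\,rs\binom ar\Big\}.
\end{equation}

\section{Lower Bounds on the Length of Delivery}
The bounds in this section hold over every finite field. The first applies to any uncoded prefetching.

\begin{lem}\label{lem:ind}
Let users $k_1,\dots,k_n$ request distinct files, and let $B_i$ be a set of symbol positions in the file requested by $k_i$. Suppose that $B=\bigcup_iB_i$ is nonempty and that each $k_i$ caches at most $e$ positions of $B_i\cup\dots\cup B_n$. Then every $(\gamma,\delta)$-scheme has length at least $\overline N_q[|B|,2\delta+1]$, and every linear one has length at least $N_q[|B|,2\delta+1]$.
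\end{lem}
\begin{IEEEproof}
Let $X\ne0$ be supported on $B$, and let $i$ be the least index such that $X$ is nonzero on $B_i$. User $k_i$ shows that $X$ is critical. By \eqref{eq:crit}, the $q^{|B|}$ libraries supported on $B$ are mapped to words at pairwise distance at least $2\delta+1$. These words form a linear code if $f$ is linear.
\end{IEEEproof}

For the rest of this section the prefetching is $\MSB$. We relabel users and files so that $d_i=i$ for $i\in[n]$.

\begin{lem}\label{lem:set}
If $e\le rs$, there is a set $B$ as in Lemma~\ref{lem:ind} with $|B|=\kappa_\gamma(n)$.
\end{lem}
\begin{IEEEproof}
Take $k_i=i$ and choose positions in three steps.
\begin{enumerate}
\item For $i\in[n]$, take all subfiles $X_{i,T}$ with $\min T>i$. This gives $\kappa_0(n)$ positions.
\item For $i\le\min\{n,K-r\}$, take $e$ positions from the subfiles $X_{i,T}$ with $\min T=i$. These subfiles have $s\binom{K-i}{r-1}\ge rs\ge e$ positions. In particular $D_i\ge e$.
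\item If $n>K-r$, let $T_0=\{K-r+1,\dots,K\}$. The subfiles $X_{j,T_0}$ with $K-r<j\le n$ have $s(n-K+r)=D_{K-r+1}$ positions. Take $\min\{e,D_{K-r+1}\}$ of them.
\end{enumerate}
Since $D_i=0$ for $i>K-r+1$, the total is $\kappa_\gamma(n)$. For $i\le K-r$, the only positions of $B_i\cup\dots\cup B_n$ cached by user $i$ are the $e$ chosen for $i$ in step 2. For $i>K-r$, this union contains only positions from step 3.
\end{IEEEproof}

\begin{exmp}\label{ex:three}
Let $N=K=3$, $r=2$, $s=\gamma=1$ and $\dd=(1,2,3)$. The set $B$ consists of all of $X_1$ together with $X_{2,\{2,3\}}$ and $X_{3,\{2,3\}}$. At least $5+2\delta$ symbols must be sent.
\end{exmp}

For linear schemes the restriction on $e$ can be removed. Instead of constructing an independent set, we bound the kernel of the encoder.

\begin{thm}\label{thm:conv}
For all $\gamma$, $\delta$ and $\dd$, every linear $(\gamma,\delta)$-scheme for $\MSB$ has length at least $\kappa_\gamma(N_e(\dd))+2\delta$.
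\end{thm}
\begin{IEEEproof}
Critical libraries exist because $r<K$, so the length $\ell$ exceeds $2\delta$. Delete $2\delta$ transmitted symbols. By \eqref{eq:crit}, the kernel of the remaining map contains no critical library.

For $A\subseteq[n]$, let $\mathcal K_A$ be the space of kernel elements supported on the subfiles $X_{j,T}$ with $j\in A$ and $T\cap[n]\subseteq A$. If $|A|=n-i+1$, each user in $A$ caches exactly $D_i$ of these positions. We prove by induction on $|A|$ that
\begin{equation}\label{eq:ker}
\dim\mathcal K_A\le\sum_{h=i}^n(D_h-e)_+ .
\end{equation}
This is clear if $\mathcal K_A=0$, and in particular if $A$ is empty. Otherwise choose $k\in A$ such that $X_k$ does not vanish identically on $\mathcal K_A$. Regard $\mathcal C=Z_k\mathcal K_A$ as a linear code of length $D_i$.

If $X\in\mathcal K_A$ and $Z_kX=0$, then $X_k=0$, since $X$ is not critical. Such an $X$ lies in $\mathcal K_{A\setminus\{k\}}$. Therefore
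\[
\dim\mathcal K_A\le\dim\mathcal C+\dim\mathcal K_{A\setminus\{k\}},
\]
and on $\mathcal K_A$ we have $X_k=\varphi(Z_kX)$ for a nonzero linear map $\varphi$ on $\mathcal C$.

The rows of a systematic generator matrix of $\mathcal C$ have weight at most $D_i-\dim\mathcal C+1$, and $\varphi$ is nonzero on one of them. That row has weight at least $e+1$, because otherwise its preimage in $\mathcal K_A$ would be critical. Thus $\dim\mathcal C\le D_i-e$, which proves \eqref{eq:ker}.

Taking $A=[n]$ and using \eqref{eq:kappa2} gives $\ell-2\delta\ge nF-\dim\mathcal K_{[n]}\ge\kappa_\gamma(n)$.
\end{IEEEproof}

\section{Optimal Error Correcting Delivery with Corrupted Caches}
We now append parity checks to the YMA broadcast. The required field size is governed by
\[
q_0=K^2(KF)^{2\gamma}.
\]
The condition $q>q_0$ asks for symbols of more than $2\gamma\log_2(KF)+2\log_2K$ bits. We start with a standard way of choosing evaluation points.

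\begin{lem}\label{lem:points}
Consider at most $L$ vector spaces of polynomials over $\Fq$, all in the same variables and of total degree at most $\Delta$, where $q>L\Delta$. For every $h\ge0$ there are $h$ points such that evaluation at them has rank $\min\{h,\dim W\}$ on each of the spaces $W$.
\end{lem}
\begin{IEEEproof}
Pick a nonzero member of each nonzero space. Their product has degree less than $q$, so it is nonzero at some point. Replace each space by its subspace vanishing at that point. Every positive dimension drops by one. Do this $h$ times.
\end{IEEEproof}

In the next lemma, $\Omega$ is a set with $1\le t\le|\Omega|\le q$. An \emph{array} $x$ assigns a vector $x_S\in\Fq^b$ to each $t$-subset $S$ of $\Omega$, and $x|_k=(x_S)_{S\ni k}$.

\begin{lem}\label{lem:checks}
Consider at most $L$ pairs $(k,V)$, where $k\in\Omega$ and $V$ is a space of arrays with $\dim\{x|_k:x\in V\}\le h$. Put $m=|\Omega|-t$ and let $q>L(m+1)$. There are linear maps $H_0,\dots,H_m$ on arrays such that
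\begin{enumerate}
\item $\operatorname{rank}H_j\le\min\{h,\,b\binom{j+t-1}{t-1}\}$;
\item $H_0x$ is a linear function of $\sum_Sx_S$;
\item for each pair $(k,V)$, if $x\in V$ and $H_jx=0$ for all $j$, then $x|_k=0$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
Fix distinct $\alpha_u\in\Fq$ for $u\in\Omega$. Take variables $z$, $p=(p_1,\dots,p_t)$ and $c=(c_1,\dots,c_b)$. Put $\lambda_u(p)=\sum_{i=1}^tp_i\alpha_u^i$ and
\[
\Phi_x(z,p,c)=\sum_S\langle c,x_S\rangle\prod_{u\in\Omega\setminus S}\big(z-\lambda_u(p)\big),\qquad
\Phi_{x,k}(p,c)=\Phi_x(\lambda_k(p),p,c).
\]
The terms with $k\notin S$ vanish in $\Phi_{x,k}$, so this polynomial is a linear function of $x|_k$.

It also determines $x|_k$, by the interpolation argument of Chung and Yao \cite{CY}. Given $S\ni k$, let $p_i$ be the coefficient of $y^i$ in $\prod_{v\in S}(y-\alpha_v)$. Then $\lambda_u(p)-\lambda_k(p)=\prod_{v\in S}(\alpha_u-\alpha_v)$, which is zero exactly when $u\in S$. Every other $t$-subset misses an element of $S$. So at this $p$, the polynomial $\Phi_{x,k}$ is a nonzero multiple of $\langle c,x_S\rangle$.

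The spaces $\{\Phi_{x,k}:x\in V\}$ have dimension at most $h$ and degree at most $m+1$. Lemma~\ref{lem:points} gives $h$ points $(p,c)$ at which evaluation is injective on each of them. Let $H_jx$ list the values, at these points, of the coefficient of $z^{m-j}$ in $\Phi_x$. This coefficient is linear in $c$ and homogeneous of degree $j$ in $p$, so it lies in a fixed space of dimension $b\binom{j+t-1}{t-1}$. This proves 1). For $j=0$ it equals $\langle c,\sum_Sx_S\rangle$, which proves 2). If $x\in V$ and all $H_jx$ vanish, then $\Phi_{x,k}$ vanishes at the $h$ points. It is therefore zero, and $x|_k=0$.
\end{IEEEproof}

\begin{lem}\label{lem:ach}
Let $\gamma=0$ or $q>q_0$. Under $\MSB$, every demand has a linear $(\gamma,0)$-scheme of length at most $\kappa_\gamma(K)$. It has one of length at most $\kappa_\gamma(n)$, where $n=N_e(\dd)$, in each of these cases:
\[
\text{(i) } n=K;\qquad \text{(ii) } e\le D_{\min\{n,K-r\}};\qquad \text{(iii) } e\ge D_2;\qquad \text{(iv) } r=1 .
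\]
\end{lem}
\begin{IEEEproof}
For $\gamma=0$ the YMA scheme suffices, so let $\gamma\ge1$. Discard the files that are not requested. For each user $k$, let $E$ range over the sets of $e$ positions of its cache, or be the whole cache if that is smaller. There are at most $L=K(KF)^e$ pairs $(k,E)$. Define
\[
V_{k,E}=\{X:\ Y=0,\ Z_kX\text{ is supported on }E\},\qquad
W_{k,E}=\{X_{d_k}:X\in V_{k,E}\}.
\]
By (Y2), $\dim W_{k,E}\le e$. Suppose that a linear map $H$ satisfies, for all $(k,E)$,
\begin{equation}\label{eq:goal}
X\in V_{k,E}\ \text{ and }\ HX=0\quad\Longrightarrow\quad X_{d_k}=0 .
\end{equation}
Then the kernel of $X\mapsto(Y,HX)$ contains no critical library. By \eqref{eq:crit} and (Y1), we obtain a scheme of length at most $\kappa_0(n)+\operatorname{rank}H$. We give three such maps.

\emph{Construction A: checks on each file.} View vectors in $\Fq^F$ as linear forms. Lemma~\ref{lem:points} gives an $e\times F$ matrix $G$ that is injective on every $W_{k,E}$. The map $HX=(GX_j)_j$ satisfies \eqref{eq:goal} and has rank at most $ne$.

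\emph{Construction B: checks on the terms of the YMA sums.} Let $\Omega=\{0\}\cup[K]$, $t=r+1$ and $b=rs$. Associate an array $x$ with $X$ as follows. For $S\subseteq[K]$, let $x_S$ list the first $r$ of the $r+1$ subfiles in $Y_S$. For $S=\{0\}\cup T$, let $x_S=(X_{d_u,T})_{u\in T}$.

Every entry of $x|_k$ is cached by user $k$ or belongs to $X_{d_k}$. By (Y2), $x|_k$ therefore ranges over a space of dimension at most $e$ as $X$ ranges over $V_{k,E}$. Apply Lemma~\ref{lem:checks} with $h=e$, and let $HX=(H_jx)_j$. If $X\in V_{k,E}$ and $HX=0$, then $x|_k=0$. This gives $X_{d_k,T}=0$ for $T\ni k$. For $T\not\ni k$, the sum $Y_{T\cup\{k\}}$ and $r$ of its terms vanish, so all its terms vanish, including $X_{d_k,T}$. Thus \eqref{eq:goal} holds, and
\[
\operatorname{rank}H\le\sum_{a=r}^K\min\Big\{e,\,rs\binom ar\Big\}\le(K-r+1)e .
\]

\emph{Construction C: a combination, for $e\ge s$.} Apply Lemma~\ref{lem:points} with $h=s$ to the spaces $W_{k,E}$ and to the coordinate subspaces of the individual subfiles. There are at most $L+F\le q_0$ spaces. We obtain an $s\times F$ matrix $G$ that has rank $\min\{s,\dim W_{k,E}\}$ on each $W_{k,E}$ and whose $s\times s$ blocks $G_T$ are invertible. Let $V'_{k,E}=\{X\in V_{k,E}:GX_{d_k}=0\}$.

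If $\dim W_{k,E}\le s$, then $X_{d_k}=0$ on $V'_{k,E}$. For every other pair, the map $Z_kX\mapsto GX_{d_k}$ has rank $s$ on $Z_kV_{k,E}$, so $\dim Z_kV'_{k,E}\le e-s$. Apply Lemma~\ref{lem:checks} to these remaining spaces $V'_{k,E}$, with $\Omega=[K]$, $t=r$, $h=e-s$ and $x_T=(G_TX_{j,T})_j$.

Let $HX$ consist of $\sum_Tx_T=(GX_j)_j$ and $H_1x,\dots,H_{K-r}x$. If $X\in V_{k,E}$ and $HX=0$, then $X\in V'_{k,E}$, and $H_0x=0$ by property 2). For the remaining pairs this gives $x|_k=0$, hence $Z_kX=0$, and hence $X_{d_k}=0$ by (Y2). Thus \eqref{eq:goal} holds, and
\[
\operatorname{rank}H\le ns+(K-r)(e-s)=(K-r)e+s(n-K+r).
\]

We now go through the claims. Construction B, \eqref{eq:kappaK} and $\kappa_0(n)\le\kappa_0(K)$ give the general bound and case (i).

In case (ii), use A if $n\le K-r$. If $n>K-r$, then $D_{K-r+1}=s(n-K+r)\ge s$. Use B if $e\le D_{K-r+1}$, and C otherwise. Each time the rank is at most $\sum_i\min\{e,D_i\}$.

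In case (iii), \eqref{eq:kappa2} gives $\kappa_\gamma(n)=nF-(D_1-e)_+$. Each user caches $D_1$ of the $nF$ symbols, so a critical library has weight at most $\kappa_\gamma(n)$. Send the syndrome of $X$ with respect to a Reed--Solomon code of this redundancy, or $X$ itself if $\kappa_\gamma(n)=nF$.

In case (iv) we may assume $n\ge2$, since $n=1$ falls under (iii). The condition $Y=0$ says that $X_{d_u,\{v\}}=X_{d_v,\{u\}}$ for all $u,v$. Under it, users with equal requests have equal cache contents. It therefore suffices to establish \eqref{eq:goal} in the system formed by $n$ users with distinct requests and the subfiles they cache. Construction B for that system has rank at most $\sum_{a=1}^n\min\{e,sa\}=\sum_i\min\{e,D_i\}$.
\end{IEEEproof}

\begin{thm}\label{thm:avg}
Let $1\le r\le K-1$ and $2\gamma\le rs$, and suppose that $\gamma=0$ or $q>q_0$. For every $\delta$,
\[
R^{\text{lin}}(\MSB,\gamma,\delta)=\mathbb E_\dd\bigg[\frac{N_q[\kappa_\gamma(N_e(\dd)),2\delta+1]}{F}\bigg],\qquad
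R^*(\MSB,\gamma,\delta)=\mathbb E_\dd\bigg[\frac{\overline N_q[\kappa_\gamma(N_e(\dd)),2\delta+1]}{F}\bigg].
\]
The numerators are the optimal lengths for each demand. The peak rates are obtained by replacing $N_e(\dd)$ with $\min\{N,K\}$.
\end{thm}
\begin{IEEEproof}
Lemmas~\ref{lem:ind} and~\ref{lem:set} give the lower bounds. Since $D_{\min\{n,K-r\}}\ge rs$, case (ii) of Lemma~\ref{lem:ach} applies to every demand. Encode its $\kappa_\gamma(n)$ symbols with a shortest linear, respectively unrestricted, code of distance $2\delta+1$. The result satisfies \eqref{eq:crit}. The lengths are nondecreasing in $n$, which gives the peak rates.
\end{IEEEproof}

\begin{thm}\label{thm:peak}
Let $1\le r\le K-1$, $\gamma\ge1$ and $q>q_0+2\delta$. If $N\ge K$, then
\[
R^{\text{lin}}_{\text{worst}}(\MSB,\gamma,\delta)=\frac{K-r}{r+1}+\frac1F\sum_{a=r}^K\min\Big\{2\gamma,\,rs\binom ar\Big\}+\frac{2\delta}F .
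\]
For any $N$, if $r\in\{1,K-2,K-1\}$ or $N\le2$, then
\[
R^{\text{lin}}(\MSB,\gamma,\delta)=\frac{\mathbb E_\dd[\kappa_\gamma(N_e(\dd))]+2\delta}F .
\]
\end{thm}
\begin{IEEEproof}
Theorem~\ref{thm:conv} gives both lower bounds. For the peak rate, apply it to distinct demands and use \eqref{eq:kappaK}. For the upper bounds, append $2\delta$ Reed--Solomon checks to the schemes of Lemma~\ref{lem:ach}. This is possible because $\kappa_\gamma(K)\le KF\le q_0$. The case $r=1$ is (iv). If $r\ge K-2$ or $N\le2$, then $\min\{n,K-r\}\le2$, so (ii) and (iii) together cover every $e$.
\end{IEEEproof}

\begin{exmp}
In the system of Example~\ref{ex:three}, $\kappa_1(n)=3,4,5$ for $n=1,2,3$. These values of $n$ have probabilities $1/9$, $6/9$ and $2/9$. Over a large field, the optimal average rate among all schemes is $(37+18\delta)/27$, and the optimal peak rate is $(5+2\delta)/3$.
\end{exmp}

\begin{exmp}
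Let $N=K=10$, $r=3$, $s=1$, $\gamma=50$ and $\delta=0$. The library has $1200$ symbols. For distinct demands, YMA with separate checks for each cache sends $210+1000$ symbols, and a single Reed--Solomon syndrome needs $940$. Over a large field the optimal linear length is
\[
210+(3+12+30+60+4\cdot100)=715 .
\]
\end{exmp}

\section{Optimality among All Uncoded Prefetching Schemes}\label{sec:all}
Now let $M$ be any rational number with $0<M<N$. Write $r=KM/N=r_0+\theta$, where $r_0=\lfloor r\rfloor$. Call $F$ \emph{admissible} if $(1-\theta)F/\binom K{r_0}$ and $\theta F/\binom K{r_0+1}$ are integers. For $t\in\{0,\dots,K\}$ put
\[
g_n(t)=\sum_{i=1}^n\frac{\binom{K-t}i}{\binom Ki}=\frac{\binom K{t+1}-\binom{K-n}{t+1}}{\binom Kt},
\]
and interpolate linearly between integers. Thus $g_n(r)$ is the error-free YMA rate. Finally, put $\mu_n=\min\{n,K-r_0+1\}$ and $\nu=\min\{N,K\}$.

The converse below starts from the averaging argument of \cite{WTP,YMA}. Averaging alone does not give the term in $\gamma$, because that term is a concave function of the placement. We therefore show that any competitive placement is nearly symmetric.

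\begin{thm}\label{thm:all}
Let $N,K\ge2$. There is a constant $C=C(N,K,M)$ with the following property. If $\gamma\ge1$, $F\ge C\gamma$ is admissible and $q>q_0+2\delta$, then
\begin{align*}
\min_{\mathcal M}R^*(\mathcal M,\gamma,\delta)&=\mathbb E_\dd\bigg[g_{N_e(\dd)}(r)+\frac{2\gamma\mu_{N_e(\dd)}+2\delta}F\bigg],\\
\min_{\mathcal M}R^*_{\text{worst}}(\mathcal M,\gamma,\delta)&=g_\nu(r)+\frac{2\gamma\mu_\nu+2\delta}F ,
\end{align*}
where $\mathcal M$ ranges over all uncoded prefetching schemes with cache size $MF$. Both minima are attained with linear delivery.
\end{thm}
\begin{IEEEproof}
\emph{Achievability.} Use symmetric batch prefetching with parameter $r_0$ on a fraction $1-\theta$ of each file, and with parameter $r_0+1$ on the rest. Let $Y$ consist of the two YMA broadcasts. A requested part with parameter $0$ is sent as it is, and a part with parameter $K$ needs no transmission. Then $Y$ has rank at most $Fg_n(r)$ and satisfies (Y2).

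Define $V_{k,E}$ as before. Construction A gives \eqref{eq:goal} with $ne$ checks. If $r_0\ge1$, we may instead apply Lemma~\ref{lem:checks} with $\Omega=[K]$, $t=r_0$ and $h=e$, letting $x_T$ list the requested symbols cached by every member of $T$. Then $x|_k$ lists exactly the requested symbols in the cache of $k$, possibly with repetitions. By (Y2), this gives \eqref{eq:goal} with at most $(K-r_0+1)e$ checks. Take the cheaper option and append $2\delta$ Reed--Solomon checks.

\emph{Converse, step 1: a bound for each ordering.} Fix $\mathcal M$. Let $a_j(U)$ be the number of symbols of file $j$ cached by no user in $U$. An \emph{$n$-list} $\tau$ is a sequence of pairs $(k_1,j_1),\dots,(k_n,j_n)$ with distinct users and distinct files. It \emph{fits} $\dd$ if $n=N_e(\dd)$ and $d_{k_i}=j_i$ for all $i$. With $U_i=\{k_1,\dots,k_i\}$, put
\[
A(\tau)=\sum_{i=1}^na_{j_i}(U_i),\qquad m_i(\tau)=a_{j_i}(U_{i-1})-a_{j_i}(U_i).
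\]
Let $B_i$ contain the symbols of file $j_i$ cached by no user in $U_i$, and $\min\{e,m_i(\tau)\}$ of those cached by $k_i$ but by no user in $U_{i-1}$. The set $B_1$ is nonempty since $e>0$. If $\tau$ fits $\dd$, Lemma~\ref{lem:ind} gives
\begin{equation}\label{eq:list}
\ell^*(\dd)\ge A(\tau)+\sum_{i=1}^n\min\{e,m_i(\tau)\}+2\delta .
\end{equation}

\emph{Step 2: averaging.} Let $t_\sigma$ be the number of users caching the library symbol $\sigma$, so that $\sum_\sigma t_\sigma\le rNF$. The mean of $A$ over all $n$-lists is $\bar A_n=\frac1N\sum_\sigma g_n(t_\sigma)$. The function $g_n$ is convex, with slopes at most $-1/K$. For $n\ge2$ its second differences are at least $1/\binom K2$, because of the term $i=2$. Compare $g_n$ with the line through its values at $r_0$ and $r_0+1$. This gives $\bar A_n\ge Fg_n(r)$ for every $n$, and
\begin{equation}\label{eq:strict}
N\big(\bar A_\nu-Fg_\nu(r)\big)\ge\frac{rNF-\sum_\sigma t_\sigma}K+\frac{|\{\sigma:t_\sigma\notin\{r_0,r_0+1\}\}|}{\binom K2}.
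\end{equation}
By symmetry in users and files, a uniform list fitting a uniform demand with $N_e(\dd)=n$ is a uniform $n$-list.

\emph{Step 3: near symmetry.} Suppose that the peak or the average rate of $\mathcal M$ is below the claimed value. In what follows, the constants in $O(e)$ depend only on $N$ and $K$. We show that
\begin{itemize}
\item[(a)] $\bar A_\nu-Fg_\nu(r)=O(e)$;
\item[(b)] $A(\tau)-A(\tau')=O(e)$ for any two $\nu$-lists fitting the same demand;
\item[(c)] $a_j(U)-a_j(U')=O(e)$ whenever $|U|=|U'|=i\le\nu$ and $|U\cap U'|=i-1$.
\end{itemize}

Consider first the peak rate. Every $\nu$-list fits some demand, so \eqref{eq:list} gives $A(\tau)\le Fg_\nu(r)+Ke$. The mean is at least $Fg_\nu(r)$. Hence $A(\tau)=Fg_\nu(r)+O(e)$ for every $\nu$-list, which gives (a) and (b). For (c), choose a $\nu$-list with $j_i=j$, $U_{i-1}=U\cap U'$, $U_i=U$ and, if $i<\nu$, $U_{i+1}=U\cup U'$. Interchange the two users in which $U$ and $U'$ differ, keeping the order of the files. Only the $i$th term of $A$ changes, from $a_j(U)$ to $a_j(U')$.

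Consider next the average rate. Let $A^{\max}(\dd)$ and $A^{\mathrm{av}}(\dd)$ be the maximum and the mean of $A$ over the lists fitting $\dd$. By \eqref{eq:list} and step 2,
\[
\mathbb E_\dd\big[A^{\max}(\dd)-A^{\mathrm{av}}(\dd)\big]+\mathbb E_\dd\big[\bar A_{N_e(\dd)}-Fg_{N_e(\dd)}(r)\big]\le Ke .
\]
Both bracketed quantities are nonnegative, and each demand has probability $N^{-K}$. So both are $O(e)$ for every demand. This gives (a), and it gives (b) for lists of any length. For (c), let the users of $U\cap U'$ request distinct files other than $j$, and let all other users request $j$. Compare two fitting lists that differ only in their last user and have user sets $U$ and $U'$.

\emph{Step 4: conclusion.} Let $a_{j,i}$ be the mean of $a_j(U)$ over the sets of size $i$. Repeated use of (c) gives $a_j(U)=a_{j,|U|}+O(e)$ for $|U|\le\nu$. Fix $i$ with $2\le i\le\mu_\nu$. Interchanging the pairs in positions $i-1$ and $i$ of a $\nu$-list preserves the demands it fits. By (b), the difference $a_{j,i-1}-a_{j,i}$ is therefore the same for all files $j$, up to $O(e)$. Its mean over $j$ is
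\[
\frac1N\sum_\sigma\pi_i(t_\sigma),\qquad\text{where }\ \pi_i(t)=\binom{K-i}{t-1}\Big/\binom Kt .
\]
By (a) and \eqref{eq:strict}, there are $(1-\theta)NF+O(e)$ symbols with $t_\sigma=r_0$ and $\theta NF+O(e)$ symbols with $t_\sigma=r_0+1$. So every list of length at least $i$ satisfies
\[
m_i(\tau)=F\big[(1-\theta)\pi_i(r_0)+\theta\pi_i(r_0+1)\big]+O(e).
\]
The bracket is positive. If $r_0\ge1$, its first term is positive because $i\le K-r_0+1$. If $r_0=0$, its second term is $r/K$. Thus $m_i(\tau)\ge e$ once $C$ is large enough. Since $\mu_\nu\ge2$, the case $i=2$ shows that every user caches at least $e$ symbols of every file. Hence $m_1(\tau)\ge e$ as well.

Now \eqref{eq:list} gives $\ell^*(\dd)\ge A(\tau)+e\mu_n+2\delta$ for every fitting $n$-list. By step 2, the mean of $\ell^*(\dd)$ over the demands with $N_e(\dd)=n$ is at least $Fg_n(r)+e\mu_n+2\delta$, for every $n\le\nu$. Both rates are then at least the claimed values, which contradicts the assumption of step 3.
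\end{IEEEproof}

The term in $\gamma$ is constant between consecutive integer values of $r$. Unlike the error-free rate, it is not obtained by linear interpolation.

\section{Conclusion}
Over large fields, we extended the optimal delivery theorem of \cite{KTR} to corrupted caches. For symmetric batch prefetching, the length is determined for all demands and all codes when $2\gamma\le rs$, and the linear peak rate is determined for every $\gamma$ when $N\ge K$. For $N\ge2$, $\gamma\ge1$ and long admissible files, no uncoded prefetching improves on symmetric batch prefetching with memory sharing.

Three questions remain open. We do not know whether Theorem~\ref{thm:conv} is tight for repeated demands outside the cases of Lemma~\ref{lem:ach}. We do not know whether nonlinear schemes can beat it for large $\gamma$. We have also not determined the rates over small fields when $\gamma\ge1$.

\end{document}
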